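\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Ys}{\mathcal{Y}^*}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\Lm}{L_{\max}}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of linear convergence for the restarted
accelerated Bregman--Kaczmarz method}
\author{Claude}
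\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bregman--Kaczmarz methods minimize a strongly convex, possibly nonsmooth function
under linear equations while reading one block of equations at a time. Tondji,
Necoara and Lorenz showed that an accelerated version converges linearly when it is
restarted. Their proof rests on three earlier theorems: the analysis of accelerated
proximal coordinate descent, a Polyak--{\L}ojasiewicz (PL) inequality for the dual
function, and the passage from PL to quadratic growth. We replace all three by two
elementary lemmas. The first is an inequality for one unaccelerated step, which gives
the accelerated rate by a substitution. The second obtains quadratic growth of the dual
directly from the hypotheses. The printed restart theorem is false without a correction
of its constants. We show this by an example and prove the corrected theorem under the
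original hypotheses.
\end{abstract}

\section{Introduction}

Let $\bA\in\RR^{m\times n}$ have no zero row, and let $\bA x=b$ be a consistent system
whose rows are split into $M$ blocks. Among its solutions we seek the minimizer
$\hat x$ of
\begin{equation}\label{eq:P}
  \min_{x\in\RR^n} f(x)\quad\text{subject to}\quad \bA x=b,
\end{equation}
where $f:\RR^n\to\RR$ is strongly convex, scaled to have modulus $1$. No
differentiability is required, so the sparsity-promoting choice
$f(x)=\lambda\|x\|_1+\frac12\|x\|_2^2$ is allowed.

For this problem Tondji, Necoara and Lorenz~\cite{TNL} introduced the block accelerated
randomized Bregman--Kaczmarz method (ARBK) and its restarted form (RARBK). Their main
result, \cite[Theorem~4.12]{TNL}, is a linear rate for RARBK, up to a logarithmic factor,
under a doubling schedule of restart periods. It builds on the $\mathcal O(1/k^2)$ rate
of ARBK \cite[Theorem~4.5]{TNL}, and it has a companion for a fixed period
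\cite[Corollary~4.11]{TNL}. This note proves these three results from textbook properties
of the convex conjugate.

\subsection{Related work}

The proof in~\cite{TNL} is the only one we know for this setting. It takes the
$\mathcal O(1/k^2)$ estimate from the analysis of APPROX by Fercoq and
Richt\'arik~\cite{FR}, which is designed for composite objectives and parallel updates.
It takes a global PL inequality from Sch\"opfer, Lorenz, Tondji and Winkler
\cite[Lemma~3.8 and Theorem~3.9]{SLTW}. It then converts that inequality into quadratic
growth by \cite[Theorem~2]{KNS}, whose proof uses a gradient flow. The restart scheme and
the count of long periods are due to Fercoq and Qu~\cite{FQ}, and we keep that part of
the argument.

For smooth objectives, accelerated coordinate descent~\cite{Nes} has also been analyzed
by estimate sequences~\cite{LSid,LX} and by linear coupling~\cite{AQRY}. Linear coupling
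combines a gradient-step lemma with a mirror-step lemma. The cancellation in our
Lemma~\ref{lem:step} is the one behind that argument and behind Tseng's
analysis~\cite{Tseng}, and our potential is that of~\cite{FR}.

On the dual side, Sch\"opfer~\cite[Theorem~2.12]{Sch} proved restricted strong convexity
on level sets under calmness and linear regularity; see also~\cite{SL}. Related growth
results appear in~\cite{DL,NF}. The individual estimates in our Lemma~\ref{lem:growth}
occur, for points near the solution, inside the proof of \cite[Theorem~3.9]{SLTW}. We
observe that they hold globally and already give quadratic growth, so the detour through
PL is unnecessary.

\subsection{Contributions}

\begin{enumerate}
\item We reduce the analysis of acceleration to one inequality about a plain
Bregman--Kaczmarz step (Lemma~\ref{lem:step}). It involves no momentum parameter,
estimate sequence or proximal subproblem. Substituting into it gives
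\cite[Theorem~4.5]{TNL} with the same constant.

\item We prove the restart theorem (Theorem~\ref{thm:main}) without the PL inequality
and without the theorem that PL implies quadratic growth. The same argument shows that
the function-value test at restarts, which reads all of $\bA$, may be omitted.

\item We correct the printed statement in three places. The period must be computed from
the growth constant, not from the error bound constant that~\cite{TNL} denotes by the same
symbol. The schedule must have reached one long period. Finally, a factor $e$ is misplaced
in the formula for that period. With these corrections, Theorem~\ref{thm:main} is the
statement that the argument of~\cite{TNL} supports, with no loss in the constants.
\end{enumerate}

\subsection{Outline}

Section~\ref{sec:notation} fixes the notation and the hypotheses, and
Section~\ref{sec:methods} describes the dual problem and the algorithms. The proof is in
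Section~\ref{sec:conv}. Section~\ref{sec:constants}, on which the proof does not depend,
compares our statement with the printed one. Section~\ref{sec:concl} concludes.

\section{Notation and basic notions}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\dist$ for Euclidean distance
and $\Rg$ for the range of a matrix. The blocks correspond to a column partition
$\mathbf I_m=(\bU_1,\dots,\bU_M)$. We put
\[
  \bA_{(j)}=\bU_j^\top\bA,\quad b_{(j)}=\bU_j^\top b,\quad
  L_j=\|\bA_{(j)}\|^2,\quad \Lm=\max_j L_j,\quad
  \bB=\sum_{j=1}^M L_j\bU_j\bU_j^\top,
\]
and $\|y\|_{\bB}^2=\scp{y}{\bB y}\le\Lm\|y\|^2$.

\subsection{Conjugates and Bregman distances}

We use the following standard facts; see \cite[Theorem~23.5]{Roc} and
\cite[Proposition~12.60]{RW}. The conjugate $f^*(d)=\sup_x\{\scp{d}{x}-f(x)\}$ is finite,
convex and differentiable, and
\begin{equation}\label{eq:smooth}
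  f^*(d+h)\le f^*(d)+\scp{\nabla f^*(d)}{h}+\tfrac12\|h\|^2 .
\end{equation}
The conditions $x=\nabla f^*(d)$, $d\in\partial f(x)$ and $f(x)+f^*(d)=\scp{d}{x}$ are
equivalent. When they hold, strong convexity bounds the Bregman distance from below:
\[
  D_f^d(x,\hat x):=f(\hat x)-f(x)-\scp{d}{\hat x-x}\ \ge\ \tfrac12\|x-\hat x\|^2 .
\]

\subsection{Regularity conditions}

Let $S=\partial f(\hat x)$ and $C=S\cap\Rg(\bA^\top)$. Both sets are closed and convex,
and $C\ne\emptyset$ is the optimality condition for~\eqref{eq:P}. The hypotheses
of~\cite{TNL} for linear convergence are as follows.

\begin{assumption}\label{ass}
There are $\varepsilon,c,\nu>0$ and $\rho_1,\rho_2\ge0$ such that:
\begin{itemize}
\item[(A1)] \emph{Calmness:} $\dist(d,S)\le c\|x-\hat x\|$ whenever $d\in\partial f(x)$
and $\|x-\hat x\|\le\varepsilon$.
\item[(A2)] \emph{Linear growth:} $\|d\|\le\rho_1\|x\|+\rho_2$ whenever
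$d\in\partial f(x)$.
\item[(A3)] \emph{Linear regularity:}
$\dist(d,C)\le\nu\big(\dist(d,S)+\dist(d,\Rg(\bA^\top))\big)$ for all $d\in\RR^n$.
\end{itemize}
\end{assumption}

\section{The dual problem and the Bregman--Kaczmarz methods}\label{sec:methods}

The dual of~\eqref{eq:P} is to minimize $\Psi(y)=f^*(\bA^\top y)-\scp{b}{y}$ over
$\RR^m$. We work with the convex function $G=\Psi+f(\hat x)$. To each $y$ we associate
$d=\bA^\top y$ and $x=\nabla f^*(d)$, and superscripts and tildes on $y$ carry over to
$d$ and $x$. Since $\scp{b}{y}=\scp{d}{\hat x}$ and $f^*(d)=\scp{d}{x}-f(x)$,
\begin{equation}\label{eq:gap}
  G(y)=D_f^d(x,\hat x)\ge\tfrac12\|x-\hat x\|^2,\qquad \nabla G(y)=\bA x-b .
\end{equation}
Thus $G(y)=0$ exactly when $x=\hat x$, and the dual solutions form the nonempty closed set
\[
  \Ys=\{y: G(y)=0\}=\{y:\bA^\top y\in C\}.
\]

\begin{definition}
A number $\mu>0$ is a \emph{growth constant} if
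\begin{equation}\label{eq:QG}
  G(y)\ge\tfrac{\mu}{2}\dist(y,\Ys)^2\qquad\text{for all }y\in\RR^m .
\end{equation}
\end{definition}

The plain Bregman--Kaczmarz step on block $j$ replaces $v$ by $v-s_j(v)$, where
\begin{equation}\label{eq:s}
  s_j(v)=\frac1{L_j}\bU_j\big(\bA_{(j)}\nabla f^*(\bA^\top v)-b_{(j)}\big)
        =\bB^{-1}\bU_j\bU_j^\top\nabla G(v).
\end{equation}
In this notation, Algorithms~2 and~3 of~\cite{TNL} read as follows.

\begin{algo}[ARBK]\label{alg:arbk}
Given $y^0$, set $z^0=y^0$ and $\theta_0=1/M$. For $k=0,1,\dots$, draw $j_k$ uniformly
from $\{1,\dots,M\}$, independently of the past, and set
\[
  v^k=(1-\theta_k)y^k+\theta_kz^k,\qquad s^k=s_{j_k}(v^k),\qquad
  y^{k+1}=v^k-s^k,\qquad z^{k+1}=z^k-\frac{s^k}{M\theta_k}.
\]
Let $\theta_{k+1}=\frac12\big(\sqrt{\theta_k^4+4\theta_k^2}-\theta_k^2\big)$, which is the
solution in $(0,1)$ of
\begin{equation}\label{eq:theta}
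  \frac{1-\theta_{k+1}}{\theta_{k+1}^2}=\frac1{\theta_k^2}.
\end{equation}
\end{algo}

\begin{algo}[RARBK]\label{alg:rarbk}
Given $\tilde y^0=y^0$ and positive integers $K_0,K_1,\dots$, repeat the following for
$r=0,1,\dots$. Run $K_r$ steps of ARBK from $\tilde y^r$ and call the result $\bar y$.
Set $\tilde y^{r+1}=\bar y$ if $\Psi(\bar y)\le\Psi(\tilde y^r)$, and
$\tilde y^{r+1}=\tilde y^r$ otherwise.
\end{algo}

\section{Convergence analysis}\label{sec:conv}

\subsection{Sublinear convergence}

The idea is to subtract the same Kaczmarz step $s$ from a second, arbitrary vector $w$.
The decrease of $G$ then cancels the term of $\frac12\|w-s\|_{\bB}^2$ that is quadratic
in $s$.

\begin{lemma}\label{lem:step}
Let $v,w\in\RR^m$, and let $s=s_j(v)$ with $j$ uniform on $\{1,\dots,M\}$. Then
\[
  \EE\Big[G(v-s)+\tfrac12\|w-s\|_{\bB}^2\Big]\le G(v-w/M)+\tfrac12\|w\|_{\bB}^2 .
\]
\end{lemma}

\begin{proof}
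Let $g=\nabla G(v)$. By~\eqref{eq:s}, $s$ is supported on block $j$ and
$\bB s=\bU_j\bU_j^\top g$. Hence $\scp{g}{s}=\|s\|_{\bB}^2\ge\|\bA^\top s\|^2$ and
$\EE[\bB s]=g/M$. From~\eqref{eq:smooth},
\begin{equation}\label{eq:descent}
  G(v-s)\le G(v)-\scp{g}{s}+\tfrac12\|\bA^\top s\|^2\le G(v)-\tfrac12\|s\|_{\bB}^2 .
\end{equation}
Add $\frac12\|w-s\|_{\bB}^2=\frac12\|w\|_{\bB}^2-\scp{\bB s}{w}+\frac12\|s\|_{\bB}^2$ and
take expectations. The right side becomes $G(v)-\scp{g}{w/M}+\frac12\|w\|_{\bB}^2$, and
$G(v)-\scp{g}{w/M}\le G(v-w/M)$ by convexity.
\end{proof}

The next result is \cite[Theorem~4.5]{TNL}. It does not use Assumption~\ref{ass}.

\begin{theorem}\label{thm:sub}
For every $\hat y\in\Ys$ and $k\ge1$, the iterates of ARBK satisfy
\[
  \tfrac12\EE\|x^k-\hat x\|^2\le\EE\,G(y^k)\le\frac{4M^2}{(k-1+2M)^2}\,C_0,
  \qquad C_0=\Big(1-\frac1M\Big)G(y^0)+\frac12\|y^0-\hat y\|_{\bB}^2 .
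\]
\end{theorem}

\begin{proof}
The first inequality is~\eqref{eq:gap}. For the second, condition on the past and apply
Lemma~\ref{lem:step} with $v=v^k$ and $w=M\theta_k(z^k-\hat y)$. Then
\[
  w-s^k=M\theta_k(z^{k+1}-\hat y),\qquad v^k-w/M=(1-\theta_k)y^k+\theta_k\hat y ,
\]
and by convexity $G$ is at most $(1-\theta_k)G(y^k)$ at the last point. Dividing by
$\theta_k^2$ gives
\[
  \EE\Big[\frac{G(y^{k+1})}{\theta_k^2}+\frac{M^2}{2}\|z^{k+1}-\hat y\|_{\bB}^2\Big]
  \le\EE\Big[\frac{1-\theta_k}{\theta_k^2}G(y^k)+\frac{M^2}{2}\|z^k-\hat y\|_{\bB}^2\Big]
  =:V_k .
\]
By~\eqref{eq:theta} the left side is $V_{k+1}$. Therefore
$\EE\,G(y^k)\le\theta_{k-1}^2V_k\le\theta_{k-1}^2V_0=\theta_{k-1}^2M^2C_0$.
Equation~\eqref{eq:theta} also says that
$(1/\theta_{k+1}-\frac12)^2=1/\theta_k^2+\frac14$. So $1/\theta_k$ grows by at least
$\frac12$ in each step, and $1/\theta_{k-1}\ge M+(k-1)/2$.
\end{proof}

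\subsection{Quadratic growth of the dual function}

The hypotheses bound the dual error by the primal error, and~\eqref{eq:gap} bounds the
primal error by $\sqrt{2G}$.

\begin{lemma}\label{lem:growth}
Under Assumption~\ref{ass} there is a growth constant.
\end{lemma}

\begin{proof}
If $d\in\partial f(x)$, then (A2) at $x$ and at $\hat x$ gives
$\dist(d,S)\le\rho_1\|x-\hat x\|+2(\rho_1\|\hat x\|+\rho_2)$. So (A1) holds for all $x$
once $c$ is enlarged to at least $\rho_1+2(\rho_1\|\hat x\|+\rho_2)/\varepsilon$.

Let $\sigma$ be the least positive singular value of $\bA$. Take any $y$, with its
associated $d$ and $x$, and let $\hat d$ be the point of $C$ nearest to $d$. Since
$d-\hat d\in\Rg(\bA^\top)$, we can write $d-\hat d=\bA^\top h$ with
$\sigma\|h\|\le\|d-\hat d\|$, and then $y-h\in\Ys$. Using (A3), (A1) and~\eqref{eq:gap}
in turn,
\[
  \sigma\dist(y,\Ys)\le\dist(d,C)\le\nu\dist(d,S)\le\nu c\,\|x-\hat x\|
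  \le\nu c\sqrt{2G(y)} .
\]
This is~\eqref{eq:QG} with $\mu=\sigma^2/(\nu c)^2$.
\end{proof}

\subsection{Linear convergence of restarted ARBK}

Part (a) below contains \cite[Corollary~4.11]{TNL}, and part (b) is
\cite[Theorem~4.12]{TNL}, both with the corrections explained in
Section~\ref{sec:constants}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\mu$ be any growth constant; one exists by
Lemma~\ref{lem:growth}. For $0<\zeta<1$ put
\[
  K(\zeta)=\bigg\lceil 2M\bigg(\sqrt{\frac{\Lm+\mu}{\zeta\mu}}-1\bigg)+1\bigg\rceil .
\]
Then RARBK has the following properties for every $y^0$.
\begin{itemize}
\item[(a)] If at least $N$ of the periods $K_0,\dots,K_{r-1}$ are at least $K(\zeta)$, then
\[
  \EE\big[D_f^{\tilde d^r}(\tilde x^r,\hat x)\big]\le\zeta^N D_f^{d^0}(x^0,\hat x).
\]
\item[(b)] Let $K^*=K(e^{-2})$ or any larger integer, let
$i=\lceil\max(0,\log_2(K^*/K_0))\rceil$, and let $p\ge i$ be an integer. Suppose that
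$K_{2^p-1}=2^pK_0$ and that, for $0\le j<p$, exactly $2^{p-1-j}$ of the earlier periods
equal $2^jK_0$. (The schedule $K_0\cdot(1,2,1,4,1,2,1,8,\dots)$ does this for every $p$.)
Then after $r=2^p$ periods, that is, after $k=K_0+\dots+K_{r-1}$ iterations,
\begin{equation}\label{eq:main}
  \tfrac12\EE\|\tilde x^r-\hat x\|^2
  \le\EE\big[D_f^{\tilde d^r}(\tilde x^r,\hat x)\big]
  \le\exp\Big(-\frac{4k}{(p+2)2^iK_0}\Big)\,D_f^{d^0}(x^0,\hat x).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(a) Condition on the starting point $y$ of a period of length $K$, and apply
Theorem~\ref{thm:sub} with the point $\hat y\in\Ys$ nearest to $y$. By~\eqref{eq:QG} we
have $C_0\le(1+\Lm/\mu)G(y)$. So the result $\bar y$ of the period satisfies
\[
  \EE\,G(\bar y)\le\frac{4M^2}{(K-1+2M)^2}\Big(1+\frac{\Lm}{\mu}\Big)G(y),
\]
which is at most $\zeta G(y)$ when $K\ge K(\zeta)$. The next period starts at the value
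$\min\{G(\bar y),G(y)\}$. Thus no period increases $\EE\,G$, and $N$ of them multiply it
by at most $\zeta$. The claim follows from~\eqref{eq:gap}.

(b) The listed lengths account for all $2^p$ periods, so
$k=p\,2^{p-1}K_0+2^pK_0=(p+2)2^{p-1}K_0$. The number of periods of length at least
$2^iK_0\ge K^*$ is $N=1+\sum_{j=i}^{p-1}2^{p-1-j}=2^{p-i}$. Apply (a) with $\zeta=e^{-2}$,
and note that $2N=4k/((p+2)2^iK_0)$.
\end{proof}

\begin{remark}
The theorem also holds if RARBK always accepts $\bar y$. Indeed, the proof of
$V_{k+1}\le V_k$ applies unchanged with $\hat y$ replaced by any point $u$ and $G$ replaced
by $G-G(u)$. The choice $u=y^0$ gives $V_0=0$, and hence $\EE\,G(y^k)\le G(y^0)$ for all
$k$. So no period increases $\EE\,G$, even without the test.
\end{remark}

\section{Comparison with the printed statement}\label{sec:constants}

\subsection{The error bound constant}

In~\cite{TNL}, the number $\gamma=\gamma(\hat x)$ is introduced as the constant of the PL
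inequality, or error bound,
\begin{equation}\label{eq:EB}
  G(y)\le\gamma\|\nabla G(y)\|^2=\gamma\|\bA x-b\|^2\qquad\text{for all }y\in\RR^m .
\end{equation}
The bound~\eqref{eq:main} is stated there without the condition $p\ge i$, and with $K^*$
equal to
\begin{equation}\label{eq:printed}
  K^*_\gamma=\Big\lceil 2eM\Big(\sqrt{1+\Lm/\gamma}-1\Big)+1\Big\rceil .
\end{equation}
However, the proof of \cite[Lemma~4.10]{TNL} uses $\gamma$ as a growth constant, in the
role of $\mu$ in~\eqref{eq:QG}. The two constants are in fact inversely related. This is
known~\cite{KNS}, and we include a proof so that Theorem~\ref{thm:main} can be used with
either one. Part (b) is the usual Ekeland-type argument; compare~\cite{LDZ}.

\begin{proposition}\label{prop:PL}
\emph{(a)} If $\mu$ is a growth constant, then~\eqref{eq:EB} holds with $\gamma=2/\mu$.
\emph{(b)} If~\eqref{eq:EB} holds, then $\mu=1/(2\gamma)$ is a growth constant.
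\end{proposition}

\begin{proof}
(a) For the point $\hat y\in\Ys$ nearest to $y$, convexity and~\eqref{eq:QG} give
$G(y)\le\scp{\nabla G(y)}{y-\hat y}\le\|\nabla G(y)\|\sqrt{2G(y)/\mu}$.

(b) Fix $y$ and $0<t<1/(2\sqrt\gamma)$. The continuous coercive function
$\sqrt{G}+t\|\cdot-y\|$ has a minimizer $u$. If $G(u)>0$, then the gradient of $\sqrt G$
at $u$ has norm at least $1/(2\sqrt\gamma)>t$, and a short step against it lowers the sum.
Hence $u\in\Ys$, and $t\dist(y,\Ys)\le t\|u-y\|\le\sqrt{G(y)}$. Now let
$t\to1/(2\sqrt\gamma)$.
\end{proof}

In terms of the error bound constant, Theorem~\ref{thm:main}(b) therefore holds with
$K^*=\lceil2M(e\sqrt{1+2\gamma\Lm}-1)+1\rceil$.

\begin{remark}
Lemma~\ref{lem:growth} and Proposition~\ref{prop:PL}(a) recover the error bound
\cite[Theorem~4.7]{TNL}. The linear rate of the unaccelerated method follows as well. If
block $j$ is drawn with probability proportional to $L_j^\alpha$, where $0\le\alpha\le1$,
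then averaging~\eqref{eq:descent} and using~\eqref{eq:EB} gives
\[
  \EE\,G\big(y-s_j(y)\big)\le
  \Big(1-\frac{1}{2\gamma\,\Lm^{1-\alpha}\sum_{\ell}L_\ell^\alpha}\Big)G(y).
\]
This is \cite[Theorem~4.8]{TNL}, with its constant $\bar L$ read as an upper bound on the
$L_j$, which is how the proof there uses it.
\end{remark}

\subsection{The three corrections}

One example shows that the first two corrections are necessary.

\begin{example}
Let $M=1$, $f=\frac12\|\cdot\|^2$, $\bA=\operatorname{diag}(1,\delta)$ with $0<\delta<1$,
$b=(0,\delta)^\top$ and $y^0=0$. Assumption~\ref{ass} holds, $\Lm=1$, and
$G(y)=\frac12y_1^2+\frac12(1-\delta y_2)^2$. The best constants are $\mu=\delta^2$ and
$\gamma=1/(2\delta^2)$.

All iterates have first coordinate $0$. With $\eta(y)=1-\delta y_2$, the updates are
\[
  \eta(y^{k+1})=(1-\delta^2)\eta(v^k),\qquad
  \eta(z^{k+1})=\eta(z^k)-\delta^2\eta(v^k)/\theta_k .
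\]
So $K$ steps of ARBK multiply $\eta$ by a polynomial in $\delta^2$ that depends only on
$K$ and has constant term $1$. For the doubling schedule with $K_0=2$ and any fixed $p$,
it follows that
\begin{equation}\label{eq:slow}
  G(\tilde y^{2^p})/G(y^0)=1-\mathcal O(\delta^2)\qquad\text{as }\delta\to0 .
\end{equation}
\begin{enumerate}
\item With the error bound constant $\gamma$, formula~\eqref{eq:printed} gives
$K^*_\gamma=2$ and $i=0$ for small $\delta$. Then~\eqref{eq:main} would bound the ratio
by $\exp(-2^{p+1})$, contrary to~\eqref{eq:slow}.
\item Take instead $K^*=K(e^{-2})$ or $K^*=K^*_\mu$, both of order $1/\delta$. For small
$\delta$ we have $p<i$ and $2^iK_0<2K^*$. Then~\eqref{eq:main} would bound the ratio by
$\exp(-2^pK_0/K^*)=1-\Omega(\delta)$, again contrary to~\eqref{eq:slow}. So the condition
$p\ge i$ cannot be dropped. It is used tacitly in~\cite{TNL}, where the long periods are
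counted as $2^{p-i}$.
\end{enumerate}
\end{example}

\begin{remark}
The third correction is arithmetical. In~\cite{TNL}, as in \cite[Eq.~(15)]{FQ}, $K^*$ is
presented as the value of $K(\zeta)$ at $\zeta=e^{-2}$. But in~\eqref{eq:printed} the
factor $e$ multiplies the whole bracket instead of the square root alone. Before rounding,
$K^*_\mu$ is therefore smaller than $K(e^{-2})$ by $2(e-1)M$. The argument of~\cite{TNL}
does not cover this shorter period, and we make no claim about it.

The printed formula is valid as it stands for every growth constant
$\gamma\le\frac14\min\{\mu,\Lm\}$. Indeed, with $\kappa=\max\{1,\Lm/\mu\}$,
\[
  \sqrt{1+\Lm/\gamma}\ge\sqrt{1+4\kappa}\ge\tfrac32\sqrt{1+\kappa}
  \ge\sqrt{1+\Lm/\mu}+1-1/e .
\]
Hence $K^*_\gamma\ge K(e^{-2})$, and Theorem~\ref{thm:main}(b) applies with
$K^*=K^*_\gamma$.
\end{remark}

\section{Conclusions}\label{sec:concl}

Linear convergence of the restarted accelerated Bregman--Kaczmarz method follows from two
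elementary facts. A single Kaczmarz step satisfies an inequality with a free vector, and
one choice of that vector gives the $\mathcal O(1/k^2)$ rate. The regularity hypotheses
bound the distance to the dual solutions by the primal error, which gives quadratic growth.
The proof needs neither the theory of proximal coordinate descent nor the PL inequality.

\end{document}
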